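# Entrywise recovery by the fractional posterior in 1-bit matrix completion: a threshold at p = 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-bit matrix completion, fractional posteriors with low-rank priors learn the distribution of the data at a nearly optimal rate. We ask in which norms they learn the parameter matrix. The true $d\times d$ matrix has fixed rank and bounded entries, and $n$ entries are sampled uniformly. For a class of priors containing the usual factorization prior and the spectral scaled Student prior, we construct a matrix of rank $2k$ at which the mean estimator and typical posterior draws have mean squared error at least $(d/n)^{1/(k+1)}$, up to logarithms. The minimax rate is $d/n$, and no polynomial rate in the Frobenius norm holds for all fixed ranks. For the Student prior we prove a matching upper bound: for $1\le p\le2$, the best exponent of $d/n$ in the mean $p$-th power error that is valid for all fixed ranks is $\min(p/2,\,2-p)$. This is the minimax exponent if and only if $p\le 4/3$.

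## 1 Introduction

The aim of 1-bit matrix completion is to recover a low-rank matrix $M^*$ from binary responses attached to some of its entries. Following Davenport et al. (2014), Frobenius error bounds were obtained by Cai and Zhou (2013), Klopp et al. (2015) and Alaya and Klopp (2019), among others. For bounded matrices of fixed rank, the optimal mean squared error is of order $d/n$. These estimators are all constrained to have bounded entries.

Common Bayesian procedures have no such constraint. This is true of the factorization priors of Cottet and Alquier (2018), the spectral scaled Student prior of Dalalyan (2020), and the empirical Bayes method of Matsuda (2026). Building on Bhattacharya et al. (2019) and Alquier and Ridgway (2020), Mai (2024) obtained the squared Hellinger rate $d/n$, up to a logarithm, for the fractional posterior under the first two priors. That paper also reports this rate in the Frobenius norm. Its argument, however, uses an inequality that requires the posterior draw to be bounded, and not only $M^*$. Since the logistic link saturates, the Hellinger distance cannot see how large a small set of entries is.

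This leaves the question of whether the posterior keeps its entries under control by itself. We show that it does not. At suitable bounded matrices it concentrates near a matrix of half the rank, which has a block of very large logits where the true logits are zero. This happens throughout the range $d^{1+\beta}\le n\le d^2$ and for every fractional power. For the Student prior we also show that these examples are the worst possible, in the sense of exponents. In particular its mean estimator is nearly minimax in mean absolute error, with no constraint and no incoherence assumption. We are not aware of earlier results of either kind.

Several ingredients come from elsewhere. Gillis and Glineur (2011) observed that low-rank approximations with missing entries can diverge. Sign patterns of low-rank matrices were counted for a statistical purpose by Srebro et al. (2004). Discarding a few rows and columns to control the rest is an idea used by Kelner et al. (2023), and our selection rule uses the barycentric spanners of Awerbuch and Kleinberg (2008).

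Section 2 sets up the problem. Section 3 gives the results for general priors, and Section 4 those for the Student prior. Proofs are in Section 5.

## 2 Notations and method

### 2.1 Notations

We write $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$ for the spectral, Frobenius and largest-entry norms. Submatrices are denoted by $M_{IJ}$, $M_{I\cdot}$ and $M_{\cdot J}$. Put
$$\Phi_\eta(M)=\log\det(\mathbf I+MM^\top/\eta^2),\qquad h(x)=\sqrt{1+x^2}-1 .$$
We have $\Phi_\eta(M)\le\|M\|_F^2/\eta^2$, and $\Phi_\eta$ does not increase when $M$ is multiplied by a contraction. By the Cauchy–Binet formula, $e^{\Phi_1(M)}$ is the sum of the squares of all minors of $M$. The function $h$ is convex and comparable to $\min(x^2,|x|)$.

Throughout, $d\to\infty$ and $d^{1+\beta}\le n\le d^2$ for a fixed $\beta>0$. We set
$$m=n/d,\qquad \theta=n/d^2,\qquad \delta^2=d^2/m=d/\theta,\qquad \ell=\log n .$$
The letters $c,C$ denote positive constants, and $x\lesssim y$ means $x\le\ell^Cy$ for large $d$. "With high probability" means with probability tending to one, uniformly in $M^*$.

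### 2.2 1-bit matrix completion

For fixed $r$ and $\kappa$, let $\mathcal M(r,\kappa)$ be the set of $d\times d$ matrices with rank at most $r$ and entries in $[-\kappa,\kappa]$, and let $M^*\in\mathcal M(r,\kappa)$. We observe $n$ independent pairs $(\omega_s,Y_s)$, where $\omega_s=(i_s,j_s)$ is uniform on $[d]^2$ and
$$\mathbb P(Y_s=y\mid\omega_s)=f(yM^*_{\omega_s}),\qquad y=\pm1,\qquad f(x)=e^x/(1+e^x).$$
The law of one pair is $P_{M^*}$. For a fixed $\alpha\in(0,1)$ and a prior $\pi$, define
$$W(M)=\prod_{s=1}^n\Big(\frac{f(Y_sM_{\omega_s})}{f(Y_sM^*_{\omega_s})}\Big)^{\alpha},\qquad Z=\int W\,{\rm d}\pi .$$
The fractional posterior is $\pi_{n,\alpha}=W\pi/Z$, and its mean is $\hat M$. The loss is
$$\mathcal L_p(M)=\frac1{d^2}\sum_{i,j}|M_{ij}-M^*_{ij}|^p .$$

### Two low-rank priors

Under the *factorization prior*, $M=LR^\top$ with $L,R\in\mathbb R^{d\times K}$ and $r\le K\le d$. Given independent inverse-Gamma$(a,b)$ variables $\gamma_1,\dots,\gamma_K$, the rows of $L$ and $R$ are independent $\mathcal N(0,{\rm diag}(\gamma))$. We fix $a>1$ and take $n^{-C}\le b\le n^{-2}$, which covers the choice of $b$ in Mai (2024).

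The *spectral scaled Student prior* is
$$\pi_{st}(M)\propto\det(\tau^2\mathbf I+MM^\top)^{-(d+1)},\qquad\tau=1/n .$$

## 3 Main results

Both priors satisfy the following assumption, by Lemma 10.

**Assumption 3.1.**

1. The prior is invariant under $M\mapsto O_1MO_2$ for orthogonal $O_1,O_2$, and $\int\|M\|_F\,{\rm d}\pi\le e^d$.
2. There is a constant $C$ such that, for all $M_0$ of rank at most $r$ with $\|M_0\|_F\le d^2$,
$$\pi(\|M-M_0\|_F\le C\delta)\ge\exp\{-d\,\Phi_\delta(M_0)-Cd\}.$$

Our first result is the lower bound.

**Theorem 1.** *Fix $k\ge1$ and let $r=2k$. There is a matrix $M^*\in\mathcal M(2k,1)$ with the following property for every prior satisfying Assumption 3.1 and every fixed $p\ge1$. With high probability,*
$$\mathcal L_p(M)\gtrsim (d/n)^{\,2-p+\frac{p-1}{k+1}}$$
*holds for $M=\hat M$ and for all $M$ in a set of $\pi_{n,\alpha}$-probability at least $1-e^{-d}$. In particular,*
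$$\frac{\|\hat M-M^*\|_F^2}{d^2}\gtrsim\Big(\frac dn\Big)^{1/(k+1)} .$$

**Remark 1.** For $k=1$, the example is constant on four blocks, with values $\begin{pmatrix}0&1\\1&\epsilon\end{pmatrix}$. The first block involves a fraction of about $m^{-3/4}$ of the rows and of the columns, and $\epsilon$ is slightly larger than $m^{-1/2}$. Replacing $0$ by $1/\epsilon$ gives a matrix of rank one. This costs $O(d)$ in log-likelihood and gains about $2d\log(\epsilon\sqrt m)$ in log prior mass. For larger $k$ we replace $\epsilon$ by a Jordan block, whose inverse is much larger.

**Remark 2.** Theorems 4 and 7 of Mai (2024) state a Frobenius bound containing the reciprocal of the smallest sampling probability. Taken literally, that bound does not tend to zero for $n\le d^2$. Remark 3 of that paper interprets it as the minimax rate up to a logarithm, and Theorem 1 rules this out already at rank two. The Hellinger rate is not affected. If $\kappa$ is known, clipping the draws to $[-\kappa,\kappa]$ restores the rate $d/n$ up to logarithms, by (5) below.

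Theorem 1 rests on a description of the posterior that holds at every $M^*$.

**Theorem 2.** *Let $\pi$ satisfy Assumption 3.1(1), and let $0\le\phi=O(\ell)$ be deterministic. With high probability there is a set $\mathcal G$ such that*
$$\int_{\mathcal G^c}(1+\|M\|_F)\,W\,{\rm d}\pi\le e^{-d(\phi+1)},$$
*and every $M\in\mathcal G$ admits sets $I,J\subset[d]$ with $|I^c|,|J^c|\le\ell^{16}/\theta$ for which*
$$\sum_{(i,j)\in I\times J}h(M_{ij}-M^*_{ij})\lesssim\delta^2,\qquad\|M_{IJ}\|_F\lesssim d,\tag{1}$$
$$\Phi_\eta(M)+\Phi_\eta(M_{IJ})\le2\phi+17,\qquad\eta=\ell^8\delta.\tag{2}$$
*The powers of $\ell$ hidden in (1) are absolute.*

We apply this when $Z\ge e^{-d\phi}$, so that $\pi_{n,\alpha}(\mathcal G^c)\le e^{-d}$. The exact coefficient of $\phi$ in (2) is essential, because the competing matrices in Theorem 1 have values of $\Phi_\delta$ that differ by only $O(\log\ell)$.

## 4 Results with a spectral scaled Student prior

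For the Student prior we can also control the rows and columns omitted in (1). Let $\mathcal K$ denote the Kullback–Leibler divergence.

**Theorem 3.** *Let $\pi=\pi_{st}$, $M^*\in\mathcal M(r,\kappa)$ and $1\le p\le2$. With high probability,*
$$\int\mathcal K(P_{M^*},P_M)\,\pi_{n,\alpha}({\rm d}M)\lesssim d/n,$$
*and*
$$\mathcal L_p(M)\lesssim(d/n)^{\min(p/2,\;2-p)}$$
*holds for $M=\hat M$ and for all $M$ in a set of $\pi_{n,\alpha}$-probability at least $1-1/n$.*

**Corollary 4.** *Let $\pi=\pi_{st}$ and $1\le p\le2$. Let $e(p)$ be the supremum of the real numbers $x$ such that, for every fixed $r$, $\mathcal L_p(\hat M)\le(d/n)^x$ with high probability over $\mathcal M(r,1)$. Then*
$$e(p)=\min(p/2,\;2-p).$$
*The best such exponent over all estimators is $p/2$. Hence $\hat M$ attains it if and only if $p\le4/3$.*

**Remark 3.** The estimator in Theorem 3 uses neither $r$ nor $\kappa$. Corollary 4 concerns the worst case over fixed ranks. We do not determine the exponent at a given rank for $p>4/3$. For the factorization prior, our upper bound (1) covers only the submatrix $M_{IJ}$.

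## 5 Proofs

We write $\Delta=M-M^*$ and work on the event of Lemma 6.

### 5.1 Proofs for Section 3

***Proof of Theorem 1.*** We use Theorem 2, which is proved next.

*Step 1: construction.* Let $\sigma=\ell^{C_0}$, where $C_0=C_0(k)$ is chosen in Step 3. Until then, the powers hidden in $\lesssim$ depend only on $k$. Define $\rho$ by $\rho^{k+1}=\sigma\sqrt m$, so that $\rho$ exceeds every fixed power of $\ell$. Let $S$ be the $k\times k$ matrix with $S_{i,i+1}=1$ and zeros elsewhere. Put
$$A=\sigma\mathbf I-\rho S,\qquad Q={\rm diag}(\rho^{i/2})_{i\le k},\qquad Q'={\rm diag}(\rho^{(k+1-j)/2})_{j\le k}.$$
Then $(A^{-1})_{ij}=\rho^{j-i}/\sigma^{j-i+1}$ for $j\ge i$, and the other entries of $A^{-1}$ vanish.

Split the rows into $k$ small groups, the $i$-th of size $\lceil\rho^i/\theta\rceil=o(d)$, followed by $k$ large groups of nearly equal sizes. Split the columns likewise, with the $j$-th small group of size $\lceil\rho^{k+1-j}/\theta\rceil$. Let $M^*$ and $M_0$ be constant on the blocks, with respective values
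$$\begin{pmatrix}0&\mathbf I\\ \mathbf I&A/\sqrt m\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\sqrt m\,A^{-1}&\mathbf I\\ \mathbf I&A/\sqrt m\end{pmatrix}.$$
Then $M^*\in\mathcal M(2k,1)$ and $M_0$ has rank $k$. The largest value of $M_0$ is taken on block $(1,k)$ and equals
$$t_*=\sqrt m\,\rho^{k-1}\sigma^{-k}=m\rho^{-2}\sigma^{1-k}.$$
The small block $(i,j)$ has of order $\delta^2\sigma\rho^{i-j}/\sqrt m$ entries. Hence $\sum|M_0-M^*|_{ij}\le C\delta^2$ and $\|M_0-M^*\|_F^2\le Ct_*\delta^2=o(d^2)$.

The *compression* of a matrix is its product, on the left and right, with the normalized indicator vectors of the groups. Suppose the block averages are $\begin{pmatrix}\sqrt mB&B_{12}\\B_{21}&B_{22}\end{pmatrix}$. Then the compression divided by $\delta$ equals
$$\begin{pmatrix}QBQ'&QB_{12}\\B_{21}Q'&\sqrt m\,B_{22}\end{pmatrix},\tag{3}$$
up to diagonal factors on both sides with entries in $[c,C]$.

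For $M_0$, the matrix (3) is
$$\begin{pmatrix}\mathbf I\\AQ^{-1}\end{pmatrix}P\begin{pmatrix}\mathbf I&Q'^{-1}A\end{pmatrix},\qquad P=QA^{-1}Q'.$$
The first column and the last row of $A$ have norm $\sigma\le\sqrt\rho$, and the other rows and columns have norm at most $2\rho$. So $AQ^{-1}$, $Q'^{-1}A$ and $P^{-1}$ are bounded, and $\Phi_\delta(M_0)\le2\log\det P+C$. By Lemma 7, with high probability $Z\ge e^{-d\phi}$, where
$$e^{\phi/2}=C\det(QQ')\,\sigma^{-k}.$$
Apply Theorem 2 with this $\phi$, and fix $M\in\mathcal G$ with its sets $I,J$.

*Step 2: constraints on the block averages.* Each group keeps a fraction $1-o(1)$ of its members in $I$ or $J$. Form the block averages and the matrix (3) from $M_{IJ}$. By (1) and Jensen's inequality on each block,
$$\|Q(B_{12}-\mathbf I)\|+\|(B_{21}-\mathbf I)Q'\|+\|\sqrt mB_{22}-A\|\lesssim1,\qquad|B_{ij}|\lesssim\rho^{j-i}/\sigma .\tag{4}$$
The first bound uses that $h$ is quadratic near zero. The second uses $h(x)\ge|x|-1$ and $\sigma\rho^{i-j}/\sqrt m\le1$.

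By (2), $\Phi_\eta(M_{IJ})\le\phi+9$. For $2k\times2k$ matrices, polylogarithmic rescalings and additive perturbations of polylogarithmic norm change $e^{\Phi_1}$ by at most a polylogarithmic factor. Therefore
$$X=\begin{pmatrix}QBQ'&Q\\Q'&A\end{pmatrix}\quad\text{satisfies}\quad e^{\Phi_1(X)}\lesssim e^{\phi}.$$

After an arbitrarily small perturbation we may assume that $B$ is invertible. Put $E=A-B^{-1}$. Let $u,u'\subset[k]$ have equal size, and take the minor of $X$ on all small groups together with the large groups $u$ and $u'$. By the Schur complement formula it equals $\det(QQ')\det B\det E_{uu'}$. Hence
$$|\det B\,\det E_{uu'}|\lesssim\sigma^{-k}\qquad\text{for all such }u,u'.$$

*Step 3: the large block is forced.* We evaluate both sides of the identity
$$\det B\,\det(\sigma\mathbf I-E)=\det(\mathbf I+\rho BS).$$
Expanding in principal minors of $E$, the left side is $\sigma^k\det B+O(\ell^C/\sigma)$. By (4), $|(\rho BS)_{ij}|\lesssim\rho^{j-i}/\sigma$. Conjugating by ${\rm diag}(\rho^i)$ shows that the right side is $1+O(\ell^C/\sigma)$.

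Choose $C_0$ large enough that both errors tend to zero. Then $\det B=(1+o(1))\sigma^{-k}$, and Step 2 with $|u|=|u'|=1$ gives $\|E\|_\infty\lesssim1$.

Delete row $k$ and column $1$ from $B^{-1}=A-E$. The result is $-\rho\mathbf I_{k-1}$ plus a matrix with polylogarithmic entries. Cramer's rule now gives
$$\sqrt m\,B_{1k}=(1+o(1))\sqrt m\,\rho^{k-1}\sigma^{-k}=(1+o(1))\,t_* .$$

*Step 4: the omitted rows and columns.* Let $P'$ be the compression of $M_{IJ}/\eta$ to the small groups. Step 3 gives $|\det P'|\gtrsim e^{\phi/2}$, and (4) gives $\|P'\|\lesssim\rho^k$. Since $\Phi_\eta(M_{IJ})\ge\Phi_1(P')\ge\phi-O(\log\ell)$, inequality (2) yields
$$\Phi_\eta(M)\le\Phi_1(P')+O(\log\ell).$$
The singular values of $M/\eta$ dominate those of $P'$ term by term. It follows that $1+\|M\|^2/\eta^2\lesssim1+\|P'\|^2$, so $\|M\|\lesssim\rho^k\delta$.

Block $(1,k)$ is a square of side $g=\lceil\rho/\theta\rceil$, and $gt_*\ge\rho^k\delta\sigma^{-k}$. The sum of its entries outside $I\times J$ has absolute value
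$$\lesssim\|M\|\sqrt{g/\theta}\lesssim g^2t_*/\sqrt\rho .$$
So the average of $M$ over the whole block is $(1+o(1))t_*$, uniformly on $\mathcal G$. The same holds for $\hat M$, because $\int_{\mathcal G^c}(1+\|M\|_F)\,{\rm d}\pi_{n,\alpha}\le e^{-d}$.

As $M^*$ vanishes on this block, Jensen's inequality gives, in both cases,
$$\mathcal L_p\ge(\rho/m)^2(t_*/2)^p\gtrsim m^{p-2-(p-1)/(k+1)}.\qquad\square$$

***Proof of Theorem 2.*** Let $\tilde\pi$ be the probability measure proportional to $(1+\|M\|_F)\pi$. It is again invariant. Call a possibly random set $\mathcal B$ *negligible* if
$$\mathbb E\int_{\mathcal B}W\,{\rm d}\tilde\pi\le e^{-d(\phi+4)}.$$
A bound of the form $C^de^{-cd\ell^2}$ is sufficient. Since $\mathbb E[W(M)\mid\omega_1,\dots,\omega_n]\le1$, for a set that does not depend on the labels it is enough to bound $\tilde\pi(\mathcal B)$.

We take $\mathcal G$ to be the complement of the boundedly many negligible sets removed below. Markov's inequality then gives the first assertion.

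*Step 1: the likelihood.* Put $t_0=\ell/\alpha$. Outside two negligible sets,
$$\sum_{i,j}\min(\Delta_{ij}^2,1)\le\ell^2\delta^2,\qquad\sum_s(-Y_s\Delta_{\omega_s}-t_0)_+\le d\ell^2.\tag{5}$$
Indeed, the $\alpha$-affinity of the Bernoulli laws with logits $x\in\mathbb R$ and $x^*\in[-\kappa,\kappa]$ is at most $1-c\min((x-x^*)^2,1)$. Hence $\mathbb EW(M)\le e^{-cd\ell^2}$ when the first bound fails.

For the second bound, let $\xi_s$ be the $s$-th summand. When $\xi_s>0$, the $s$-th factor of $W$ multiplied by $e^{\alpha\xi_s}$ is at most $C/n$, because $f(x)\le e^x$. So $\mathbb E[We^{\alpha\sum\xi_s}]\le(1+C/n)^n\le e^C$.

*Step 2: approximate rank.* Put $\eta_2=\ell^3\delta$ and $\eta_1=\eta_2/\sqrt d$. We claim that, outside negligible sets,
$$\Phi_{\eta_2}(M)\le11\ell^2.\tag{6}$$
Let $\Pi_I$ project onto the vectors supported on $I$ and orthogonal to the columns of $M^*$. Its rank is at least $|I|-r$, and $\Pi_IM=\Pi_I\Delta$. By Lemma 5, Markov's inequality and a union bound, we may assume that for all $I,J\subset[d]$,
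$$(|I|-r)\,\Phi_{\eta_1}(M_{\cdot J})\le d\,\|\Delta_{IJ}\|_F^2/\eta_1^2+2d\ell^2,\qquad|J|\,\Phi_{\eta_2}(M)\le d\,\Phi_{\eta_2}(M_{\cdot J})+2d\ell^2.\tag{7}$$

By (5), the set $J_1$ of columns with $\sum_i\min(\Delta_{ij}^2,1)\le2\ell^2/\theta$ has at least $d/2$ elements. Let $J\subset J_1$ with $|J|\le\ell^3$, and let $I$ consist of the rows where $\|\Delta_{iJ}\|_\infty\le1$. Then $|I^c|\le2\ell^5/\theta=o(d)$ and $\|\Delta_{IJ}\|_F^2\le\eta_1^2$. So (7) gives $\Phi_{\eta_1}(M_{\cdot J})\le3\ell^2$.

Now build $J\subset J_1$ greedily, starting from the empty set. With $\Sigma=\eta_1^2\mathbf I+M_{\cdot J}M_{\cdot J}^\top$, add a column $j$ whenever $M_{\cdot j}^\top\Sigma^{-1}M_{\cdot j}>1$. Each addition increases $\Phi_{\eta_1}(M_{\cdot J})$ by at least $\log2$, so the procedure stops within $5\ell^2$ steps. At that point,
$$\Phi_{\eta_2}(M_{\cdot J_1})\le\Phi_{\eta_1}(M_{\cdot J})+\frac1d\sum_{j\in J_1}M_{\cdot j}^\top\Sigma^{-1}M_{\cdot j}\le3\ell^2+1 .$$
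The second inequality of (7) gives (6).

Let $N$ be the part of the singular value decomposition of $M$ with singular values at most $\eta_2$, and put $D=\Delta-N$. From (5) and (6),
$${\rm rank}(D)\le\bar r:=\lceil\ell^3\rceil,\qquad\|N\|_F^2\le\ell^9\delta^2,\qquad\sum_{i,j}\min(D_{ij}^2,1)\le3\ell^9\delta^2.\tag{8}$$

*Step 3: the matrix $N$ on the sample.* Define
$$x_j=\|N_{\cdot j}\|^2/d,\qquad J_2=\{j:x_j\le1\},\qquad w_i=\sum_{s:\,i_s=i,\ j_s\in J_2}x_{j_s}.$$
Outside a negligible set,
$$\sum_{s:\,j_s\in J_2}\frac{N_{\omega_s}^2}{1+w_{i_s}}\le4d\ell^2.\tag{9}$$
To see this, replace $M$ by $OM$ with $O$ uniform on $SO(d)$. Then $N$ becomes $ON$, while $x_j$ and $w_i$ are unchanged. The left side of (9) has mean at most $d$. Its square root is a seminorm in $O$ bounded by $\sqrt d\,\|O\|_F$.

An $L$-Lipschitz function on $SO(d)$ exceeds its mean by $t$ with probability at most $e^{-cdt^2/L^2}$ (Meckes, 2019, Theorem 5.17). Taking $t=\ell\sqrt d$ proves (9). We also remove the set where the transposed version of (9) fails.

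We have $|J_2^c|\le\sum_jx_j\le\ell^9/\theta$. Let $I_2=\{i:w_i\le\ell^{10}\}$. Lemma 6(i), applied to the rows $I_2^c$, gives $|I_2^c|\le4/\theta$. Since $(|x|-1)_+\le x^2$, (5) and (9) imply
$$\sum_{s:\,\omega_s\in I_2\times J_2}(-Y_sD_{\omega_s}-t_0-1)_+\lesssim d.\tag{10}$$

*Step 4: proof of (1).* Put $v=\lceil\ell^{12}/\theta\rceil$. From the columns of $D_{I_2J_2}$, remove a basis of their span that has maximal volume. Repeat with the remaining columns, $v$ times in all, and let $J$ be what is left.

By Cramer's rule, every remaining column is a combination of each of the $v$ bases with coefficients in $[-1,1]$. Thus, for $i\in I_2$, $j\in J$ and $t>0$,
$$|D_{ij}|>t\ \Longrightarrow\ |D_{ij'}|>t/\bar r\ \text{ for at least $v$ indices }j'\in J_2\setminus J.\tag{11}$$
Define $I\subset I_2$ in the same way from the rows of $D_{I_2J_2}$. Then $|I^c|,|J^c|\le\ell^{16}/\theta$.

Suppose that $\mathcal S_t=\{(i,j)\in I\times J:|D_{ij}|>\bar r^2t\}$ is nonempty, and let $I_t,J_t$ be the rows and columns that it meets. Put
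$$I'=I_t\cup(I_2\setminus I),\qquad J'=J_t\cup(J_2\setminus J),\qquad\mathcal E=\{(i,j)\in I'\times J':|D_{ij}|>t\}.$$
Using (11) and its analogue for rows, separately and then in succession, we get
$$|\mathcal E|\ge\max\big(|\mathcal S_t|,\ v|I_t|,\ v|J_t|,\ v^2\big).$$
Hence $|I'|+|J'|\le4\bar r|\mathcal E|/v$, and the error term in Lemma 6(ii) is $o(\theta|\mathcal E|)$. So at least $c\theta|\mathcal E|$ observations in $I_2\times J_2$ satisfy $-Y_sD_{\omega_s}>t$.

Integrate over $t>t_0+1$ and use (10). With $t_1=\bar r^2(t_0+1)\lesssim1$, the lower bounds on $|\mathcal E|$ give
$$\sum_{I\times J}(|D_{ij}|-t_1)_+\lesssim\delta^2,\qquad\sum_{j\in J}\|D_{Ij}\|_\infty+\sum_{i\in I}\|D_{iJ}\|_\infty\lesssim d,\qquad\|D_{IJ}\|_\infty\lesssim m .$$
Together with (8), these yield $\sum_{I\times J}h(D_{ij})\lesssim\delta^2$ and $\|D_{IJ}\|_F^2\lesssim m\delta^2=d^2$. Adding $N$ proves (1).

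For later use, $x^2\le C(1+|x|)h(x)$ and the Cauchy–Schwarz inequality also give
$$\sum_{j\in J}\|D_{Ij}\|+\sum_{i\in I}\|D_{iJ}\|\lesssim d/\sqrt\theta.\tag{12}$$

*Step 5: proof of (2).* Write $\Phi=\Phi_\eta$. Let $I_3$ consist of those $i\in I$ with $\sum_j\min(D_{ij}^2,1)<v$. By (8), $|I\setminus I_3|\le3d/\ell^3$. By (11), $\|D_{I_3J}\|_\infty\le\bar r$, so (8) gives $\|\Delta_{I_3J}\|_F^2\le\eta^2$. Define $J_3\subset J$ symmetrically.

Let $\Pi$ project $\mathbb R^I$ onto the vectors supported on $I_3$ and orthogonal to the columns of $M^*_{IJ}$. Define $\Pi'$ on $\mathbb R^J$ similarly. Then $\Phi(\Pi M_{IJ})\le1$ and $\Phi(M_{IJ}\Pi')\le1$.

For *fixed* sets $I_3\subset I$ and $J_3\subset J$, define $F$ by
$$\begin{aligned}2F={}&\big[|I|\,\Phi(M)-d\,\Phi(M_{I\cdot})\big]+\big[|J|\,\Phi(M_{I\cdot})-d\,\Phi(M_{IJ})\big]\\&+\big[{\rm rank}(\Pi)\,\Phi(M_{IJ})-|I|\,\Phi(\Pi M_{IJ})\big]+\big[{\rm rank}(\Pi')\,\Phi(M_{IJ})-|J|\,\Phi(M_{IJ}\Pi')\big].\end{aligned}$$
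Average $e^F$ successively over orthogonal transformations of the columns in $J$, the rows in $I$, all columns, and all rows. Each average removes the last remaining bracket, by Lemma 5, and leaves the earlier brackets unchanged. So $\int e^F{\rm d}\tilde\pi=1$.

There are at most $9^d$ choices of the four sets. Outside a negligible set, we therefore have $F\le d(\phi+7)$ for all of them.

For the sets constructed above, all dimensions appearing in $F$ are $d(1-O(\ell^{-3}))$. All values of $\Phi$ are at most $11\ell^2$, by (6). Hence $2F/d\ge\Phi(M)+\Phi(M_{IJ})-3$, which proves (2). $\square$

### 5.2 Proofs for Section 4

We use Šidák's (1967) inequality: a centered Gaussian vector $G$ satisfies $\mathbb P(\max_i|G_i|\le t)\ge\prod_i\mathbb P(|G_i|\le t)$.

***Proof of Theorem 3.*** By Lemma 7 with $M_0=M^*$, we have $Z\ge e^{-d\phi}$ with high probability, for some $\phi=O(\ell)$. Take $\mathcal G$ from the proof of Theorem 2. On this set $\|M\|\le e^{6\ell^2}$, by (6). By Lemma 8(ii), after removing one more negligible set we also have $\Phi_\tau(M)\le C_1d$ on $\mathcal G$. Thus, for every $I$,
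$$\mathcal G\subset\mathcal G_I:=\{M:\Phi_{\eta_2}(M_{I\cdot})\le11\ell^2,\ \Phi_\tau(M_{I\cdot})\le C_1d\}.$$
Write $M-N=U\Lambda V^\top$ for the reduced singular value decomposition, whose singular values exceed $\eta_2$. The prior is invariant under transposition, so what we prove for $U$ also holds for $V$.

*Step 1: single rows.* We show that $\max_i\|U_{i\cdot}\|^2\le2\theta\ell^4$ outside a subset of $\mathcal G$ of posterior probability at most $e^{-m}$. We may assume $\theta\ell^4\le1$.

Fix $i$, put $I=[d]\setminus\{i\}$, and condition on $M_{I\cdot}$ as in $\mathcal G_I$. We have
$$\tfrac12\|U_{i\cdot}\|^2\le M_{i\cdot}(\eta_2^2\mathbf I+M_{I\cdot}^\top M_{I\cdot})^{-1}M_{i\cdot}^\top .$$
By Lemma 8(i), the conditional prior law of the right side is that of $G^\top\Gamma G/\chi^2_{d+2}$. Here $G$ is standard Gaussian, $0\preceq\Gamma\preceq\mathbf I$ and ${\rm tr}\,\Gamma\le12\ell^2$. This variable exceeds $\theta\ell^4$ with probability at most $2e^{-cm\ell^4}$.

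The tempered likelihood of row $i$ is at most one. Its conditional prior mean is at least $e^{-Cm\ell^2}$. Indeed, given $\chi^2_{d+2}\ge1$, its at most $2m$ observed entries are Gaussian with variances at most $e^{C\ell^2}$, and Šidák's inequality applies with $t=1$.

The conditional posterior probability of the bad event is therefore at most $2e^{-cm\ell^4+Cm\ell^2}$. Summing over $i$ proves the claim.

*Step 2: sets of rows.* We show that, with high probability and outside a subset of $\mathcal G$ of posterior probability at most $e^{-d}$,
$$U_{I\cdot}^\top U_{I\cdot}\succeq\ell^{-C}\mathbf I\qquad\text{whenever }|I^c|\le\ell^{16}/\theta.\tag{13}$$
Fix such an $I$, and write $M_{I^c\cdot}=T\Sigma^{1/2}$ as in Lemma 8(i). Let $W_I$ be the product of the factors of $W$ with $i_s\in I$, and put $Z_I=\int_{\mathcal G_I}W_I\,{\rm d}\pi$. We first prove that
$$Z\ge\ell^{-Cd}Z_I.\tag{14}$$

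Condition on $M_{I\cdot}$ as in $\mathcal G_I$. Then $\Sigma=\Sigma_1+\Sigma_2$, where both terms are positive semidefinite, ${\rm rank}\,\Sigma_1\le16\ell^2$, $\|\Sigma_1\|\le e^{12\ell^2}$ and ${\rm tr}\,\Sigma_2\lesssim\delta^2$. With probability at least $1/2$, the matrix $H$ of Lemma 8(i) satisfies $HH^\top\succeq(d/4)\mathbf I$. Given such an $H$, $M_{I^c\cdot}$ is distributed as the sum of two independent Gaussian matrices, corresponding to $\Sigma_1$ and $\Sigma_2$.

- The first depends on at most $16\ell^2|I^c|$ standard normal variables. All its entries are at most $m^{-1/4}$ in absolute value with probability at least $e^{-C\ell^4|I^c|}=e^{-o(d)}$.
- In the second, the entries of column $j$ have variance at most $y_j=4(\Sigma_2)_{jj}/d$, where $\sum_jy_j\lesssim1/\theta$. By Šidák's inequality, its observed entries are all at most $m^{-1/4}$ in absolute value with probability at least $\exp\{-C\ell\sqrt m\sum_{s:i_s\notin I}\min(y_{j_s},1)\}$. By Lemma 6(i), this is $e^{-o(d)}$.

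There are at most $2m|I^c|\lesssim d$ observations in the rows $I^c$. Using also the tail bound for $T$, we find that
$$\mathcal A=\Big\{M\in\mathcal G_I:\ \sum_{s:\,i_s\notin I}|M_{\omega_s}|\le d,\ \|T\|\le n\Big\}$$
satisfies $\int_{\mathcal A}W_I\,{\rm d}\pi\ge e^{-d}Z_I$. On $\mathcal A$ we have $\Phi_\tau(M)=\Phi_\tau(M_{I\cdot})+\Phi_1(T)\le(C_1+1)d$.

Let $M_0$ be $M^*$ with the rows in $I$ set to zero. Then $\|M_0\|_F\lesssim\delta$, so $\Phi_\delta(M_0)=O(\log\ell)$. Take $\Xi$ from Lemma 9. The function $\log f$ is 1-Lipschitz and $(\log f)''\ge-1/4$, so Jensen's inequality gives, for $M\in\mathcal A$,
$$\mathbb E_\Xi W(M+M_0+\Xi)\ge e^{-Cd}W(M+M_0)\ge e^{-(C+1)d}W_I(M).$$
Lemma 9 with $F=W$ now proves (14).

Next, average over the labels in the rows $I^c$. Since $T$ is independent of $M_{I\cdot}$ under the prior, the conditional expectation of $\int_{\mathcal G_I\cap\{\|T\|>x\}}W\,{\rm d}\pi$ is at most $(C/x)^{d/2}Z_I$. By Markov's inequality and a union bound, with high probability this integral is at most $e^d(C/x)^{d/2}Z_I$ for every $I$.

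Take $x$ to be a large power of $\ell$. By (14), outside posterior probability $e^{-d}$ we have $\|T\|\le x$ for every $I$, and hence
$$M^\top M\preceq(1+x^2)(\tau^2\mathbf I+M_{I\cdot}^\top M_{I\cdot}).$$
Evaluate this on the range of $V$, where $\|Mz\|\ge\eta_2\|z\|$. Since $x\tau=o(\eta_2)$, we obtain (13).

*Step 3: the omitted rows and columns.* Let $M\in\mathcal G$ satisfy the conclusions of Steps 1 and 2 for $U$ and $V$, and let $I,J$ be its sets from Theorem 2. With $^+$ denoting the pseudo-inverse,
$$M-N=UU_{I\cdot}^+\,(M-N)_{IJ}\,(VV_{J\cdot}^+)^\top .$$
By (1), (8) and (13), $\|M\|_F\lesssim d$.

For $i\notin I$, put $z_i=U_{i\cdot}U_{I\cdot}^+$ and $X_{i\cdot}=z_iM^*_{I\cdot}$. Then $\|z_i\|\lesssim\sqrt\theta$ and $M_{i\cdot}=X_{i\cdot}+z_iD_{I\cdot}+N_{i\cdot}$. With $b_j=\sqrt\theta\,\|D_{Ij}\|$, this gives
$$|X_{ij}|\lesssim\sqrt m,\qquad|M_{ij}-X_{ij}|\lesssim b_j+|N_{ij}|.$$
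By (12), $\sum_{j\in J}b_j\lesssim d$. So the set $J_4=\{j\in J:b_j\le m,\ \|N_{\cdot j}\|^2\le d\}$ has $|J_4^c|\lesssim1/\theta$, and
$$\sum_{I^c\times J_4}|M_{ij}-X_{ij}|\lesssim|I^c|\,d+\sqrt{|I^c|\,d}\;\|N\|_F\lesssim\delta^2.\tag{15}$$

Now sum over the observations in $I^c\times J_4$. Lemma 6(i) with weights $b_j/m$ gives $\sum b_{j_s}\lesssim d$. By (9), the Cauchy–Schwarz inequality and Lemma 6(i),
$$\Big(\sum|N_{\omega_s}|\Big)^2\le4d\ell^2\cdot2m\sum_{i\notin I}(1+w_i)\lesssim d^2.$$
By Lemma 6(i) again, there are $\lesssim d$ observations in the rows $I^c$, and $\lesssim1/\theta$ of them lie in the columns $J_4^c$. Combining these facts with (5), we get
$$\sum_{s:\,i_s\notin I}(-Y_sX_{\omega_s})_+\lesssim d .$$

Each $X_{i\cdot}$ lies in the row space of $M^*$. Integrating Lemma 6(iii) over $0<t<\|X_{i\cdot}\|_\infty$ and summing over $i\notin I$ gives
$$\theta\sum_{i\notin I}\sum_j|X_{ij}|\lesssim d+|I^c|\sqrt m\lesssim d .$$
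With (15), this shows that $\sum_{I^c\times J_4}|M_{ij}|\lesssim\delta^2$. The corner $I^c\times J_4^c$ contributes at most $\sqrt{|I^c||J_4^c|}\,\|M\|_F\lesssim\delta^2$. The columns $J^c$ are treated in the same way. Together with (1), we conclude that
$$\frac1{d^2}\sum_{i,j}h(\Delta_{ij})\lesssim\frac1m,\qquad\mathcal L_2(M)\lesssim1.\tag{16}$$

*Step 4: conclusion.* By (16) and Jensen's inequality, the entries with $|\Delta_{ij}|\le1$ contribute $\lesssim m^{-p/2}$ to $\mathcal L_p$. On the other entries, Hölder's inequality gives
$$\sum|\Delta_{ij}|^p\le\Big(\sum|\Delta_{ij}|\Big)^{2-p}\Big(\sum\Delta_{ij}^2\Big)^{p-1},$$
so they contribute $\lesssim m^{p-2}$. Also $\mathcal K(P_{M^*},P_M)\le Cd^{-2}\sum h(\Delta_{ij})$.

Finally, $\|M\|_F\le e^{7\ell^2}$ on $\mathcal G$. The posterior integral of $1+\|M\|_F$ over all excluded matrices is therefore at most $1/n$. This proves the bound on $\mathcal K$. The bound for $\hat M$ follows from the convexity of $\mathcal L_p^{1/p}$. $\square$

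***Proof of Corollary 4.*** Theorem 3 gives $e(p)\ge\min(p/2,2-p)$. Theorem 1 with $k$ arbitrarily large gives $e(p)\le2-p$. By (5), a posterior draw clipped to $[-1,1]$ has exponent at least $p/2$.

It remains to recall why no estimator has a larger exponent. Let the rows of $M^*$ be constant, equal to $\pm1/(4\sqrt m)$ with independent uniform signs. When a row has at most $2m$ observations, Pinsker's inequality shows that any guess of its sign fails with probability at least $1/4$. So, with probability bounded away from zero, at least $d/8$ row averages of an estimator fail to have the correct sign. In that case $\mathcal L_p\ge cm^{-p/2}$. $\square$

### 5.3 Lemmas

**Lemma 5.** *Let $X$ have $q$ rows, let $\Pi$ be an orthogonal projection of rank $q_0$ in $\mathbb R^q$, and let $O$ be uniform on $O(q)$. For every $\eta>0$,*
$$\mathbb E\exp\Big\{\frac{q_0}2\Phi_\eta(X)-\frac q2\Phi_\eta(\Pi OX)\Big\}=1.$$

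*Proof.* Let $V$ be a uniform $q\times q_0$ matrix with orthonormal columns. The normalization of the matrix angular central Gaussian law (Chikuse, 1990) states that $\mathbb E\det(V^\top\Sigma V)^{-q/2}=\det(\Sigma)^{-q_0/2}$ for $\Sigma\succ0$. Take $\Sigma=\mathbf I+XX^\top/\eta^2$. $\square$

**Lemma 6.** *With high probability the following statements and their transposes hold.*

*(i) Every row has at most $2m$ observations. For all $I\subset[d]$ and $x\in[0,1]^d$,*
$$\sum_{s:\,i_s\in I}x_{j_s}\le2\theta|I|\,\|x\|_1+3\ell(|I|+\|x\|_1).$$

*(ii) For all $D$ of rank at most $\bar r=\lceil\ell^3\rceil$, all $t>0$ and all $I,J\subset[d]$,*
$$\#\{s:\omega_s\in I\times J,\,-Y_sD_{\omega_s}>t\}\ge c\theta\,\#\{(i,j)\in I\times J:|D_{ij}|>t\}-C\bar r\ell(|I|+|J|).$$

*(iii) For all $i$, all $x$ in the row space of $M^*$ and all $t>0$,*
$$\#\{s:i_s=i,\,-Y_sx_{j_s}>t\}\ge c\theta\,\#\{j:|x_j|>t\}-C\ell .$$

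*Proof.* A binomial variable with mean $\mu$ exceeds $2\mu+y$ with probability at most $e^{-y}$, and falls below $\mu/2-y$ with probability at most $e^{-y}$.

(i) The bound $2m$ is Chernoff's inequality. For indicator vectors $x$, take $y=3\ell(|I|+\|x\|_1)$ and a union bound. For general $x$, integrate over its level sets.

(ii) For each entry of $I\times J$, record whether $D_{ij}>t$, $D_{ij}<-t$, or neither. For a fixed pattern, the left side is binomial with mean at least $f(-\kappa)\theta$ times the number of entries with $|D_{ij}|>t$.

Any $q$ polynomials of degree at most two in $q'$ real variables take at most $(Cq)^{q'}$ sign vectors in $\{-,0,+\}^q$ (Warren, 1968; Pollack and Roy, 1993). Scaling to $t=1$ and factorizing $D_{IJ}$, we find at most $(Cd^2)^{\bar r(|I|+|J|)}$ patterns. Take a union bound over the patterns and over $I,J$.

(iii) The same argument applies, with at most $(Cd)^r$ patterns. $\square$

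**Lemma 7.** *Let Assumption 3.1(2) hold. Suppose that ${\rm rank}(M_0)\le r$, $\sum h((M_0-M^*)_{ij})=O(\delta^2)$ and $\|M_0-M^*\|_F=o(d)$. Then, with high probability, $Z\ge\exp\{-d\Phi_\delta(M_0)-Cd\}$.*

*Proof.* Let $\nu$ be the prior conditioned on the ball $\mathcal B$ in Assumption 3.1(2). By Jensen's inequality,
$$\log Z\ge\log\pi(\mathcal B)-\alpha\sum_s\zeta_s,\qquad\zeta_s=\int\log\frac{f(Y_sM^*_{\omega_s})}{f(Y_sM_{\omega_s})}\,\nu({\rm d}M).$$
The Kullback–Leibler divergence between two Bernoulli laws whose logits differ by $x$ is at most $\min(x^2/8,|x|)\le Ch(x)$. So $\mathbb E\zeta_s\le C/m$. Since $\log f$ is 1-Lipschitz, $\mathbb E\zeta_s^2=o(1)$. As $n\le d^2$, Chebyshev's inequality gives $\sum\zeta_s\le Cd$ with high probability. $\square$

The representations in the next lemma are standard for matrix $t$ laws (Dickey, 1967).

**Lemma 8.** *Let $M\sim\pi_{st}$.*

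*(i) Let $q=|I^c|\le d/4$ and $\Sigma=\tau^2\mathbf I+M_{I\cdot}^\top M_{I\cdot}$. Then $T=M_{I^c\cdot}\Sigma^{-1/2}$ is independent of $M_{I\cdot}$. It is distributed as $(HH^\top)^{-1/2}G$, for independent standard Gaussian matrices $H$ and $G$ of sizes $q\times(d+2)$ and $q\times d$. Moreover, $\mathbb P(\|T\|>x)\le(C/x)^{d/2}$.*

*(ii) For an absolute constant $C_1$, $\ \mathbb P(\Phi_\tau(M)>C_1d,\ \|M\|\le e^{\ell^3})\le e^{-d\ell^2}$.*

*Proof.* (i) We have $\det(\tau^2\mathbf I+M^\top M)=\det\Sigma\,\det(\mathbf I+TT^\top)$. So $T$ is independent of $M_{I\cdot}$, with density proportional to $\det(\mathbf I+TT^\top)^{-(d+1)}$. Integrating out the Wishart matrix $HH^\top$ gives the same density.

For a unit vector $u$, $\|u^\top T\|^2$ is a ratio $\chi^2_d/\chi^2_{d+3-q}$ of independent variables, whose moment of order $d/4$ is at most $C^d$. Markov's inequality and a $1/2$-net of size $5^q$ give the tail bound.

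(ii) Make the same change of variables one row at a time. This gives $\Phi_\tau(M)=\sum_{i\le d}\log(1+\xi_i)$, with independent $\xi_i\sim\chi^2_d/\chi^2_{i+2}$ and $\xi_i\le\|M\|^2/\tau^2$. We have $\mathbb P(\xi_i>4d/i)\le2e^{-ci}$.

Let $i_0=\lceil d/\ell^3\rceil$. The probability that $\xi_i>4d/i$ for $i_0$ or more indices $i\ge i_0$ is at most $2^d(2e^{-ci_0})^{i_0}\le e^{-d\ell^2}$. Otherwise, if $\|M\|\le e^{\ell^3}$,
$$\Phi_\tau(M)\le6i_0\ell^3+\sum_{i\le d}\log(1+4d/i)\le C_1d.\qquad\square$$

**Lemma 9.** *Fix $C_2$, and let $M_0$ have rank at most $r$ with $\|M_0\|_F\le d^2$. There is a centered random matrix $\Xi$ with $\|\Xi\|_F\le3r\delta$ such that, for all $F\ge0$,*
$$\mathbb E_\Xi\int_{\{\Phi_\tau\le C_2d\}}F(M+M_0+\Xi)\,\pi_{st}({\rm d}M)\le e^{d\Phi_\delta(M_0)+Cd}\int F\,{\rm d}\pi_{st}.$$
*On the event of Lemma 6, $\sum_s\mathbb E_\Xi\,\Xi_{\omega_s}^2\le5rd$.*

*Proof.* We first show that, for independent uniform unit vectors $u,v$, every $\lambda>0$ and every matrix $X$,
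$$\mathbb E\,\pi_{st}(X-\lambda uv^\top)\le4^{d+2}(1+\lambda^2/\tau^2)\,e^{\Phi_\tau(X)}\,\pi_{st}(X).\tag{17}$$
Put $\Sigma=\tau^2\mathbf I+XX^\top$ and
$$q_1=u^\top\Sigma^{-1}u,\qquad q_2=v^\top(\tau^2\mathbf I+X^\top X)^{-1}v,\qquad q_3=u^\top\Sigma^{-1}Xv .$$
Then $q_3^2\le\min(q_1,q_2)\le\tau^{-2}$. By the determinant formula for a rank-two update, replacing $X$ by $X-\lambda uv^\top$ multiplies $\det\Sigma$ by
$$(1-\lambda q_3)^2+\lambda^2\tau^2q_1q_2.\tag{18}$$
If $\min(q_1,q_2)\le1/(4\lambda^2)$, then (18) is at least $1/4$. Otherwise its power $-(d+1)$ is at most
$$(\lambda\tau)^{-2d-2}(4\lambda^2)^{d+2}(q_1q_2)^{-d/2}.$$
The identity in the proof of Lemma 5 gives $\mathbb Eq_1^{-d/2}=\mathbb Eq_2^{-d/2}=\tau^de^{\Phi_\tau(X)/2}$. This proves (17). By (18), a rank-one shift of norm at most $n^2$ also increases $\Phi_\tau$ by at most $O(\ell)$.

Write the singular value decomposition as $M_0=\sum_lx_ly_l^\top$, with $\|x_l\|^2=\|y_l\|^2=\lambda_l$. Let $\xi_l,\zeta_l$ be independent and uniform in the centered ball of radius $\varrho_l=\delta/\sqrt{\lambda_l+\delta}$. Define $\Xi$ by
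$$M_0+\Xi=\sum_l(x_l+\xi_l)(y_l+\zeta_l)^\top .$$
The bounds on $\Xi$ follow from $\lambda_l\varrho_l^2\le\delta^2$ and $\varrho_l^2\le\delta$, since each coordinate of $\xi_l$ and $\zeta_l$ has variance at most $\varrho_l^2/d$.

The law of $(x_l+\xi_l,y_l+\zeta_l)$ is at most $(2+\lambda_l/\delta)^{2d}$ times the law of two independent uniform points in the centered ball of radius $\sqrt{\lambda_l}+\varrho_l$. Shift the restricted prior by the $l$-th summand. By (17), the resulting measure is at most $e^{Cd}(1+\lambda_l^2/\delta^2)^d\,\pi_{st}$, and it is carried by $\{\Phi_\tau\le(C_2+1)d\}$. Iterating over $l$ finishes the proof. $\square$

**Lemma 10.** *Both priors of Section 2 satisfy Assumption 3.1.*

*Proof.* Invariance is clear in both cases.

For the Student prior, $\int\|M\|_F^2\,{\rm d}\pi_{st}\le d^2\tau^2\le1$ (Dalalyan, 2020, Lemma 1). With Lemma 8(ii), the event $\{\|M\|_F\le\delta,\ \Phi_\tau(M)\le C_1d\}$ has probability at least $1/2$. Apply Lemma 9 with $F$ the indicator of the ball of radius $(3r+1)\delta$ around $M_0$.

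For the factorization prior, $\mathbb E\sum_l\|L_{\cdot l}\|\|R_{\cdot l}\|\le Kdb/(a-1)=o(1)$. Assign one factor $l$ to each singular triple $(\lambda,u,v)$ of $M_0$ with $\lambda>\delta$. The event $\gamma_l\in[\lambda/d,2\lambda/d]$ has probability at least $n^{-C}$.

On this event, the density of $L_{\cdot l}$ is at least $(C\lambda/d)^{-d/2}$ on the ball of radius $\delta/\sqrt\lambda$ around $\sqrt\lambda\,u$. This ball therefore has probability at least $(c\delta/\lambda)^d$, and the same holds for $R_{\cdot l}$ and $\sqrt\lambda\,v$. When both vectors lie in their balls, $\|L_{\cdot l}R_{\cdot l}^\top-\lambda uv^\top\|_F\le3\delta$.

The unassigned factors contribute at most $\delta$ with probability at least $1/2$, and the unassigned triples contribute at most $r\delta$. Multiplying the probabilities gives Assumption 3.1(2). $\square$
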